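# Unbounded Multistability in Collective-Risk Games with Pooled Contributions and Quorum-Activated Protection

Claude

*Autonomous unpublished manuscript*

## Abstract

Groups often avert a shared loss only when their effort reaches a quorum. Small-group models of this situation show two or three stable outcomes, but it has been unclear whether that simplicity survives in large groups. We study the replicator dynamics of an $N$-player game with defectors, ordinary cooperators and protective cooperators, whose net outlays are $0$, $\alpha$ and $1$. The answer depends on what the quorum counts. First, if it counts protective cooperators and risk is strictly concave in the number of defectors, every trajectory converges and there are at most three attractors. Second, suppose that it counts pooled outlays, that the target is asymptotic to $\theta N$ with $\theta<\alpha$, and that the averted loss is asymptotic to a sufficiently large multiple of $\sqrt N$. For constant or exponentially saturating risk, the number of attractors then stays bounded only for $\alpha=1/2$. It is an explicit multiple of $\ln N$, up to a bounded error, for every other rational $\alpha$. It has order $N^{1/4}$ for badly approximable $\alpha$, and equals $N^{1/4+o(1)}$ for almost every $\alpha$. Third, under constant risk, a finite menu of integer contributions has a uniformly bounded number of attractors exactly when it has two levels or three equally spaced levels.

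## 1. Introduction

Many collective goods are provided only when enough is contributed. Threshold public goods games and collective-risk dilemmas describe the resulting tension between coordination and free riding [2–4]. Their long-run behavior is organized by their stable states, which determine how strongly the outcome depends on the initial population.

With two strategies, this structure is well understood. A threshold game has at most two stable states, whatever the group size, as follows from the sign pattern of the gains from switching [2,3,5]. The effect of group size on the cooperative state is also known [6]. Experiments, however, commonly offer several contribution levels, such as 0, 2 and 4 in the climate game of Milinski et al. [7]. Such menus have been studied through simulation [8] and pure-strategy equilibria [9]. For three strategies, general theory allows up to $(N-1)^2$ isolated interior equilibria, and suitably chosen payoffs attain this bound [10,11]. It does not say how many stable states a single threshold can produce.

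Recent models have found tristability, either through environmental feedback [12] or through a separate protective activity. In the latter model, due to Li et al. [1], protection starts when enough protective cooperators are present, and ordinary contributions do not count toward the quorum. Li et al. locate three attractors numerically for $N=5$. They leave global convergence open and list heterogeneous costs and protective capacities among the features not covered. Their model raises two questions. Is three the true maximum? And what changes when both kinds of contribution count toward the quorum?

Here we answer both. Three is the maximum for the model of [1], at every group size. Pooling the contributions changes the picture completely. For a target proportional to $N$ that ordinary cooperators can meet, and an averted loss of order $\sqrt N$ above an explicit level, we determine the growth of the number of attractors for all rational, all badly approximable and almost all contribution ratios. For almost every ratio, one threshold and three strategies produce $N^{1/4+o(1)}$ attractors. To our knowledge, unbounded multistability has not previously been established for a threshold game with a fixed menu.

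## 2. Model and methods

### 2.1. Population and strategies

An infinite, well-mixed population forms random groups of size $N\ge3$. Put $n=N-1$. Ordinary cooperators ($C$), defectors ($D$) and protective cooperators ($S$) have frequencies $x,y,z$.

In [1], both cooperative types pay $c$ into a linear public good with multiplier $1<r<N$, and $S$ pays a further $k>0$. After removing a payoff term common to all strategies, their net outlays are $c(1-r/N)$ and $c(1-r/N)+k$. We choose units so that $D,C,S$ have outlays $0,\alpha,1$, where $0<\alpha<1$.

### 2.2. Collective risk and activation rules

A player with outlay $w$ in a group containing $d$ defectors receives

$$
-w-Lp(d)\bigl(1-\omega\,\mathbb I_{\rm active}\bigr). \tag{1}
$$

Here $L>0$ is the loss, $p(d)$ is the risk, and $\omega\in(0,1]$ is the effectiveness of protection. Let $n_C,n_S$ count the cooperative types in the whole group. We compare two rules.

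- **Head-count rule** [1]: protection is active when $n_S\ge M$, for an integer $2\le M\le N-1$.
- **Pooled rule:** protection is active when $\alpha n_C+n_S\ge M$, for a real $M$.

The endogenous risk of [1] is $p(d)=1-\rho^d$ with $0<\rho<1$. We also consider constant risk, $p\equiv1$. Writing $B=L\omega$, the pooled game with constant risk is the standard threshold public goods game, with payoff

$$
-w+B\,\mathbb I\{\text{total outlay}\ge M\} \tag{2}
$$

up to a constant. This game is defined for any finite menu of outlays.

### 2.3. Replicator dynamics and local stability

Let $X_j$ and $P_j$ be the frequency and expected payoff of strategy $j$. The dynamics are $\dot X_j=X_j(P_j-\bar P)$. An *attractor* is a locally asymptotically stable equilibrium.

Because protection is non-excludable, each payoff is a shared term $\Pi$ minus a private outlay. Define

$$
V(X)=\frac1N\,\mathbb E_X[\Pi]-\sum_jw_jX_j,
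$$

where the expectation is over $N$ independent players. Then $\partial_jV=P_j$, so these are potential games [13].

**Lemma 1.** *Every trajectory converges to an equilibrium. The attractors are exactly the strict local maxima of $V$ on the simplex. The initial states converging to equilibria with a positive eigenvalue form a null set.*

This is a standard consequence of the gradient structure; see Appendix A.

## 3. Multistability results

### 3.1. A head-count quorum allows at most three attractors

**Theorem 1.** *Consider the head-count rule with $p$ increasing, strictly concave and $p(0)=0$. For all parameter values, every trajectory converges. The open $D$–$S$ edge contains at most one equilibrium $E$ with nonpositive tangential eigenvalue, and almost every trajectory converges to full cooperation, full defection or $E$. In particular, there are at most three attractors, and none is interior.*

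The three attractors found in [1] therefore form a complete list. The proof is in Appendix A.

### 3.2. A pooled quorum creates unbounded multistability

Fix $\omega$, and take either $p\equiv1$ or $p(d)=1-\rho^d$ with $\rho$ fixed. Let $M$ and $L$ depend on $N$ so that

$$
\frac MN\to\theta\in(0,\alpha),\qquad \frac B{\sqrt N}\to\beta>\sqrt{2\pi\theta(1-\theta)}. \tag{3}
$$

The scale $\sqrt N$ is the one at which a pivotal probability of order $N^{-1/2}$ balances a unit outlay. Let $\mathcal A_N$ be the number of attractors, and set

$$
\kappa(1)=0,\qquad \kappa(g)=\frac{\cot(\pi/g)}{4\pi}\quad(g\ge2).
$$

An irrational number is *badly approximable* if its continued fraction has bounded partial quotients. All quadratic irrationals are examples.

**Theorem 2 (main theorem).** *Under the pooled rule and (3), the following hold as $N\to\infty$.*

1. *If $\alpha=g_1/g_2$ in lowest terms, then*
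$$\mathcal A_N=\bigl(\kappa(g_1)+\kappa(g_2)\bigr)\ln N+O(1).$$
*Among rational ratios, $\mathcal A_N$ is thus bounded only for $\alpha=1/2$.*
2. *If $\alpha$ is badly approximable, then $\mathcal A_N$ lies between two positive multiples of $N^{1/4}$ for large $N$.*
3. *For every other irrational $\alpha$, $\mathcal A_N\to\infty$ and $\limsup\mathcal A_N/N^{1/4}=\infty$.*
4. *For given sequences $M$ and $L$, almost every $\alpha\in(\theta,1)$ satisfies $\mathcal A_N=N^{1/4+o(1)}$.*

*In all cases, all but at most five of the attractors contain all three strategies.*

The mechanism is rounding. Suppose that a group has $m$ ordinary cooperators and that protective cooperators just complete the target. The target is then exceeded by the fractional part $\{\alpha m-M\}$. Selection acts to reduce the average of this surplus, which oscillates with the mean number $\lambda$ of ordinary cooperators per group. Random matching damps the oscillations, and they compete with a smooth selection term of order $N^{-1/2}$.

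For rational $\alpha$, the damping is exponential and the oscillations survive up to $\lambda$ of order $\ln N$. For badly approximable $\alpha$, they produce selection of size $1/\lambda$ on a length scale $\sqrt\lambda$. They therefore survive up to $\lambda$ of order $\sqrt N$, giving order $N^{1/4}$ attractors. Appendices B and C make this argument rigorous.

### 3.3. Classification of contribution menus

**Theorem 3.** *Consider game (2) with a fixed finite menu of at least two integer outlays.*

1. *For two levels there are at most two attractors, and for three equally spaced levels at most three, for all $N$, $M$ and $B>0$.*
2. *For every other menu, there are targets $M$ of order $N$ and benefits $B$ of order $\sqrt N$ for which the number of attractors is at least a positive multiple of $\ln N$ for all large $N$.*

The menu $\{0,2,4\}$ thus belongs to the exceptional bounded class, whereas $\{0,1,3\}$ and $\{0,1,2,3\}$ do not. The proof is in Appendix D.

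## 4. Discussion and conclusion

Separating protection from ordinary contributions, as in [1], keeps the dynamics simple. Under the head-count rule, exchanging defectors and ordinary cooperators never changes activation. The potential is convex in that direction, so the three strategies cannot coexist stably. Under the pooled rule, the same exchange moves the group through the rounding pattern of the target. In regime (3), the potential then has an unbounded number of local maxima unless $\alpha=1/2$.

The results also limit what can be inferred from standard models. Binary choices and three equally spaced choices are the only integer menus whose number of attractors is uniformly bounded. Moreover, a Gaussian approximation of the total contribution discards the term that creates the additional states. That term is related to the sawtooth correction in Esseen's expansion for lattice sums [14].

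Several restrictions should be kept in mind. Theorem 2 is asymptotic and assumes that the amount counted toward the quorum is proportional to its net cost. The constants $\kappa(g)$ are small for small $g$. The interior attractors differ in composition, but all have mean outlay $\theta+o(1)$ and lie close to an edge of the simplex. We do not estimate their basins or their lifetimes under demographic noise. For menus with four or more levels we prove only a lower bound.

## Appendix A. Gradient structure and the head-count rule

### A.1. Proof of Lemma 1

The substitution $X_j=Z_j^2$, used in [15], turns the dynamics into the gradient flow of $\frac14V(Z_1^2,Z_2^2,\dots)$ on the unit sphere. Bounded trajectories of real analytic gradient flows converge [16].

A polynomial has finitely many critical values on the sphere. A strict local maximum is therefore an isolated equilibrium, and it is asymptotically stable by Lyapunov's theorem. The converse holds because $V$ increases strictly along nonconstant trajectories.

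Finally, under a $C^1$ diffeomorphism, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set [17]. Apply this to the time-one map on the sphere. ∎

### A.2. Edges containing defectors

**Lemma 2.** *Let $p\ge0$ be concave. Suppose that defectors face one strategy with outlay $w$, and that protection requires $M'$ players of that strategy. Unless the payoff advantage of that strategy vanishes identically, it has at most one zero in $(0,1)$ with nonpositive derivative.*

*Proof.* We use the sign-pattern method of [5]. The Bernstein coefficients of the advantage are

$$
-w+L\,[p(N-m)-p(n-m)]\,(1-\omega\mathbb I_{m\ge M'})+L\omega\,p(n-m)\,\mathbb I_{m=M'-1},
$$

for $0\le m\le n$. They are nondecreasing on $m\le M'-1$ and on $m\ge M'$. Their signs therefore follow a subpattern of $-,+,-,+$.

By Descartes' rule there are at most three zeros, counted with multiplicity. If there are three, the polynomial is negative near $0$ and positive near $1$. Two distinct zeros with nonpositive derivative require total multiplicity at least three. But three simple zeros then include only one downward crossing, and a simple zero accompanying a double zero is an upward crossing. ∎

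### A.3. Proof of Theorem 1

The second derivative of $V$ in the direction that replaces $C$ by $D$ is

$$
-nL\,\mathbb E\bigl[(p(d+2)-2p(d+1)+p(d))(1-\omega\mathbb I_{m\ge M})\bigr],
$$

where $d$ and $m$ count $D$- and $S$-players among $N-2$ players. It is positive when $z<1$, since $m=0$ then has positive probability.

Along the face containing an equilibrium, the Jacobian is a positive definite operator times the Hessian of $V$. Hence every equilibrium with $x,y>0$ has a positive eigenvalue.

On the $C$–$S$ edge, $P_C-P_S=1-\alpha$. This edge has no mixed equilibrium, and the vertex $S$ has a positive eigenvalue.

On the $D$–$S$ edge, strict concavity makes the first two Bernstein coefficients distinct, so Lemma 2 applies. Thus all equilibria other than $C$, $D$ and $E$ have a positive eigenvalue. Lemma 1 completes the proof. ∎

## Appendix B. Reduction of the pooled game to one variable

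Throughout Appendices B and C, (3) holds and $N$ is large. The letters $c,K$ now denote positive constants independent of $N$. We write $\nabla W(m)=W(m)-W(m-1)$.

### B.1. Boundary states and two charts

The open $D$–$C$ and $D$–$S$ edges each contain at most one attractor, by Lemma 2. On the $C$–$S$ edge the target is always met and $C$ dominates $S$. Including the vertices, there are at most five boundary attractors.

Let $Y$ be the total outlay of the co-players and $\mu$ the population mean outlay. At an interior equilibrium, $P_S=P_C$ implies

$$
1-\alpha\le B\Pr(M-1\le Y<M-\alpha).
$$

Hoeffding's inequality gives $\mu=\theta+o(1)$. Consequently $y\ge1-\mu/\alpha$ is bounded away from zero, and either $\alpha x\le2\theta/3$ or $z\le2\theta/3$. We use one chart for each case.

- In chart I, put $a=\alpha$.
- In chart II, divide all outlays and payoffs, and $M,B,\theta,\beta$, by $\alpha$. Keep the same symbols and put $a=1/\alpha$.

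In both charts the outlays are $0,1,a$, and we index payoffs by outlay. Outlay $a$ has frequency $\varepsilon\le\varepsilon_1:=2\theta/(3a)<2/3$. Let $\xi$ be the share of outlay $1$ among the remaining players. When $\mu=\theta+o(1)$, it stays in a compact subset of $(0,1)$. Our coordinates are

$$
\lambda=n\varepsilon,\qquad u=\frac{n\mu-M}{\sqrt n}.
$$

Put $G=P_1-P_0$ and $H=P_a-P_0-aG$. Then

$$
dV=G\,d\mu+H\,d\varepsilon. \tag{B.1}
$$

For real $\lambda_0\in[0,\varepsilon_1n]$, set $\ell=\sqrt{1+\lambda_0}$. A *disc* means $|\lambda-\lambda_0|\le R\ell$ in $\mathbb C$, with $R$ fixed. Constants may depend on $R$.

Our estimates cover real states with $\mu=\theta+o(1)$, and complex states with $\lambda$ in a disc and $u$ bounded. The latter lie within $O(n^{-1/2})$ of the former. On all these states, endogenous risk changes the payoffs of (2) by at most

$$
O\bigl(L(|x|+|z|+\rho|y|)^n\bigr)=O(e^{-cn}),
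$$

apart from a common constant. We absorb this into the errors below.

### B.2. Binomial weights

Let $b_\lambda(m)=\binom nm\varepsilon^m(1-\varepsilon)^{n-m}$, extended by zero to all integers $m$.

**Lemma 3.** *On each disc, for $0\le j\le3$,*

$$
|\nabla^jb_\lambda(m)|\le K\ell^{-1-j}e^{-|m-\lambda_0|/\ell}. \tag{B.2}
$$

*For $\lambda=\lambda_0$, the sequence $b_{\lambda+1}(m+1)-b_\lambda(m)$ satisfies the same bounds with an additional factor $\ell^{-2}$.*

*Proof.* The generating function of $\nabla^jb_\lambda$ is $(1-Z)^j(1+\varepsilon(Z-1))^n$. Take $Z=\varrho e^{it}$ with $\varrho=e^{\pm1/\ell}$ and $|t|\le\pi$. For $\varepsilon_0=\lambda_0/n$,

$$
|1+\varepsilon_0(Z-1)|^2=(1+\varepsilon_0(\varrho-1))^2-2\varepsilon_0(1-\varepsilon_0)\varrho(1-\cos t).
$$

Also $|Z-1|\le K(|t|+1/\ell)$ and $|\varepsilon-\varepsilon_0|\le R\ell/n$. Therefore

$$
|1+\varepsilon(Z-1)|^n\le e^{\lambda_0(\varrho-1)-c\lambda_0t^2+K(\ell|t|+1)}\le K'\varrho^{\lambda_0}e^{-c'\ell^2t^2}.
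$$

Cauchy's formula, with the sign in $\varrho$ matching that of $m-\lambda_0$, gives (B.2).

The generating function of the second sequence is the integral over $0\le s\le1$ of the $s$-derivative of $Z^{-s}(1+(\lambda+s)(Z-1)/n)^n$. Differentiation lowers the power to $n-1$ and introduces the factor

$$
(Z-1)-\Bigl(1+\tfrac{\lambda+s}n(Z-1)\Bigr)\log Z=O\bigl((|t|+1/\ell)^2\bigr).
$$

The same integration proves the second claim. ∎

### B.3. The reduced selection gradient

Define the surplus and its averaged decrement by

$$
\sigma_m=\{am-M\},\qquad F(\lambda)=\sum_mb_\lambda(m)(\sigma_m-\sigma_{m+1})=\sum_m\sigma_m\nabla b_\lambda(m).
$$

**Lemma 4.** *In each chart there is a real analytic function $f$ on $[0,\varepsilon_1n]$ whose sign changes from positive to negative correspond exactly to the interior attractors. It extends holomorphically to every disc, where*

$$
f(\lambda)=\bigl(1+O(\ell/\sqrt n)\bigr)F(\lambda)+\frac{\Delta(\lambda_0/n)+\eta}{\sqrt n}. \tag{B.3}
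$$

*Here $\Delta$ is continuous, real and nowhere zero on $[0,\varepsilon_1]$. The error $\eta$ is bounded, and tends to zero uniformly when both $N$ and $\ell$ tend to infinity. If $a$ is an integer, then $F=0$ and $\eta\to0$ uniformly as $N\to\infty$.*

*Proof. Step 1: interpolation.* Given $m$ co-players with outlay $a$, the number with outlay $1$ is $\operatorname{Bin}(n-m,\xi)$. Put $\psi(t)=1-\xi+\xi e^{it}$, $J(t)=it/(1-e^{-it})$ and

$$
h_m(s)=\frac B{2\pi}\int_{-\pi}^{\pi}\psi(t)^{n-m}e^{-ist}J(t)\,dt.
$$

For every integer $j$, Fourier inversion gives $\int_j^{j+1}h_m=B\Pr(\operatorname{Bin}(n-m,\xi)=j)$.

We have $|\psi(t)|\le\exp(-ct^2+K|t|/\sqrt n)$. Hence $h_m^{(j)}=O(n^{-j/2})$ for $m\le3n/4$. For larger $m$ these functions are $O(B)$, and (B.2) makes their total contribution negligible.

Set $s_m=M-am$, $\gamma_m=h_m(s_m)$ and $\gamma'_m=h_m'(s_m)$. A backward difference in $m$ multiplies the integrand by $1-\psi(t)e^{-iat}=O(|t|)$. Thus

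$$
\nabla^j\gamma_m=O(n^{-j/2}),\qquad \nabla^j\gamma'_m=O(n^{-(j+1)/2}). \tag{B.4}
$$

*Step 2: payoff expansion.* For any fixed outlay $w$, put $\sigma_m^w=\{am+w-M\}$, so that $\lceil s_m-w\rceil=s_m-w+\sigma_m^w$. Taylor's formula gives

$$
\begin{aligned}
P_w-P_0+w&=\sum_mb_\lambda(m)\int_{\lceil s_m-w\rceil}^{\lceil s_m\rceil}h_m(s)\,ds\\
&=\sum_mb_\lambda(m)\Bigl[\gamma_m(w+\sigma_m-\sigma_m^w)+\tfrac12\gamma'_m\bigl(\sigma_m^2-(\sigma_m^w-w)^2\bigr)\Bigr]+O(1/n).
\end{aligned} \tag{B.5}
$$

Let $\Gamma=\sum b_\lambda\gamma$ and $\Gamma'=\sum b_\lambda\gamma'$. Since $\sigma_m^1=\sigma_m$ and $\sigma_m^a=\sigma_{m+1}$, we obtain $G=\Gamma-1+O(n^{-1/2})$ and

$$
H=\sum_m\sigma_m\nabla(b_\lambda\gamma)(m)+\frac{a(1-a)}2\Gamma'+\frac12\sum_m(\sigma_m^2-2a\sigma_m)\nabla(b_\lambda\gamma')(m)+O(1/n).
$$

The last sum is $O(1/(\ell\sqrt n))$, by (B.2) and (B.4).

Let $m_0=\lfloor\lambda_0\rfloor$. The first sum equals $\gamma_{m_0}F+\sum\sigma_mW(m)$, where $W=\nabla(b_\lambda\cdot(\gamma-\gamma_{m_0}))$. The same bounds give

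$$
\sum_mW(m)=0,\qquad \|W\|_1=O(n^{-1/2}),\qquad \|\nabla W\|_1=O(1/(\ell\sqrt n)).
$$

Averages of $\sigma_m$ over $k$ consecutive indices approach a constant as $k\to\infty$, uniformly in the first index and in $M$. This follows from periodicity for rational $a$ and from equidistribution otherwise. Replacing $\sigma$ by this moving average changes $\sum\sigma_mW(m)$ by $O(k\|\nabla W\|_1)$. Taking $k=\lceil\sqrt\ell\,\rceil$ yields

$$
H=\gamma_{m_0}F+\tfrac12a(1-a)\Gamma'+\eta/\sqrt n, \tag{B.6}
$$

with $\eta$ as in the statement. If $a$ is an integer, $\sigma$ is constant and both error sums vanish. In all cases, $\gamma_{m_0}=\Gamma+O(\ell/\sqrt n)$.

*Step 3: the smooth terms.* The binomial theorem gives

$$
\Gamma=\frac B{2\pi}\int_{-\pi}^{\pi}\bigl(\varepsilon e^{iat}+(1-\varepsilon)\psi(t)\bigr)^ne^{-iMt}J(t)\,dt,
$$

and $\Gamma'$ has an additional factor $-it$. Let $\phi_v$ be the centered normal density with variance $v=\theta(1-\theta)-a(1-a)\lambda_0/n$. This is the variance of one outlay at mean $\theta$, and it is bounded away from zero.

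Rescale $t$ by $\sqrt n$. The integrand is then dominated by a Gaussian, and dominated convergence gives, uniformly on our states,

$$
\Gamma=\beta\phi_v(u)+o(1),\qquad \sqrt n\,\Gamma'=\frac uv\,\beta\phi_v(u)+o(1). \tag{B.7}
$$

*Step 4: elimination of $u$.* In the original units, outlays lie in $[0,1]$, so their variance at mean $\theta$ is at most $\theta(1-\theta)$. Condition (3) therefore gives $\beta^2>2\pi v$ in both charts. The equation $\beta\phi_v(u)=1$ has two simple real roots $\pm u_*$.

By (B.7), every real solution of $G=0$ with $\mu=\theta+o(1)$ is near one of them. Rouché's theorem gives a unique branch near each root, holomorphic on each disc and real for real $\lambda$. By Cauchy's estimate, $\partial_uG>0$ on the negative branch, which contains no local maximum of $V$. On the positive branch $u(\lambda)$, we have $\partial_uG\le-c$.

Put $f(\lambda)=H(\lambda,u(\lambda))$. By (B.1), $u(\lambda)$ locally maximizes $V$ at fixed $\lambda$, and the derivative of $V$ along this branch is $f/n$. Lemma 1 gives the correspondence with attractors.

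On the branch, $\Gamma=1+O(n^{-1/2})$. Equations (B.6) and (B.7) now give (B.3), with $\Delta=a(1-a)u_*/(2v)$. ∎

## Appendix C. Counting the attractors

We use the following consequence of Jensen's formula.

**(J)** *If $f$ is holomorphic on $|\lambda-\lambda_0|\le5s$ and bounded there by $T$ times its nonzero maximum modulus on $[\lambda_0-s,\lambda_0+s]$, then that interval contains at most $\log_2T$ zeros.*

### C.1. Rational ratios

Let $a$ have denominator $g$. If $g=1$, Lemma 4 shows that $f$ has no zeros.

Otherwise put $\zeta=e^{2\pi i/g}$ and write $\sigma_m=\sum_{j=0}^{g-1}\hat\sigma_j\zeta^{jm}$. Summing a geometric series gives $|\hat\sigma_1|=1/(g|1-\zeta^{g'}|)$, where $g'$ is the inverse of $ga$ modulo $g$. This is positive and independent of $M$. Moreover,

$$
F(\lambda)=\sum_{j=1}^{g-1}\hat\sigma_j(1-\zeta^j)\bigl(1+\varepsilon(\zeta^j-1)\bigr)^n.
$$

Put $\chi=1-\cos(2\pi/g)$, $\nu=\sin(2\pi/g)$ and $\lambda_*=(\ln n)/(2\chi)$. For real $\lambda$ in the chart, $|F|\le Ke^{-\chi\lambda/3}$. For $|\lambda|=O(\ln n)$, each power above equals $e^{\lambda(\zeta^j-1)}(1+o(1))$.

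Suppose $g\ge3$. The terms $j=1,g-1$ dominate. At bounded distance from the real axis, with $|\lambda|=O(\ln n)$,

$$
F(\lambda)=4|\hat\sigma_1|\sin(\pi/g)\,e^{-\chi\lambda}\bigl[\sin(\varphi+\pi/g)+o(1)\bigr],\qquad \varphi=\nu\lambda+\arg\hat\sigma_1, \tag{C.1}
$$

as $N$ and $\operatorname{Re}\lambda$ tend to infinity. Fix a large constant $\Lambda$ and consider four ranges.

- For $\lambda\ge\lambda_*+\Lambda$, the term $\Delta/\sqrt n$ dominates (B.3), so there are no zeros.
- On unit discs centered in $[\Lambda,\lambda_*-\Lambda]$, the function $e^{\chi\lambda}f$ is uniformly close to the sinusoid in (C.1). Cauchy's estimate gives closeness of the derivatives too. There is exactly one downward crossing per period, giving $\nu\lambda_*/(2\pi)+O(1)$ in total.
- On discs of fixed radius about $\lambda_*$, the function $\sqrt nf$ is bounded. By (B.3) and (C.1), its oscillation on $[\lambda_*-\Lambda,\lambda_*+\Lambda]$ is bounded below. By (J), this interval has $O(1)$ zeros.
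- On discs of fixed radius about $0$, $f$ is bounded, and $|f|\ge c$ somewhere in $[\Lambda,2\Lambda]$. By (J), $[0,\Lambda]$ has $O(1)$ zeros.

Since $\nu/\chi=\cot(\pi/g)$, the chart contains $\kappa(g)\ln N+O(1)$ attractors.

For $g=2$, $F$ is a nonzero constant times $(1-2\varepsilon)^n$. The same argument applies with no zeros in the second range, in agreement with $\kappa(2)=0$.

The two charts have denominators $g_2$ and $g_1$. Their attractors are distinct, since $\varepsilon=o(1)$ at each of them. This proves Theorem 2(1).

### C.2. Size and oscillation of $F$ for irrational ratios

Let $1=q_0\le q_1<\cdots$ be the continued-fraction denominators of $a$, and let $\|\cdot\|$ denote distance to the nearest integer. Recall [18] that

$$
\frac1{2q_{j+1}}\le\|q_ja\|\le\frac1{q_{j+1}},\qquad q_{j+2}\ge2q_j.
$$

Put $A(\ell)=\max\{q_{j+1}/q_j:q_j\le\ell\}$. This is bounded for badly approximable $a$, and equals $\ell^{o(1)}$ for almost every $a$ [18]. Both properties pass from $\alpha$ to $1/\alpha$.

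The Denjoy–Koksma inequality [19] states that, for a function $\Phi$ of bounded variation on $\mathbb R/\mathbb Z$, any such denominator $q$ and any $t$,

$$
\Bigl|\frac1q\sum_{j<q}\Phi(t+ja)-\int\Phi\Bigr|\le\frac{\operatorname{Var}\Phi}q. \tag{C.2}
$$

**Lemma 5.** *For every finitely supported sequence $W$, every $t$ and every $\ell\ge1$,*

$$
\Bigl|\sum_m\bigl(\{t+am\}-\tfrac12\bigr)W(m)\Bigr|\le4A(\ell)\bigl(\ell\|\nabla^2W\|_1+\|W\|_1/\ell\bigr).
$$

*Proof.* Let $T_j$ be averaging over $q_j$ consecutive integers, composed with its adjoint. These operators commute and are symmetric contractions, and $T_0=I$. By (C.2), $T_j$ maps the sawtooth sequence to one bounded by $2/q_j$. Symmetry of the kernel also gives

$$
\|(I-T_j)W\|_1\le\tfrac12q_j^2\|\nabla^2W\|_1.
$$

Choose $k$ with $q_k\le\ell<q_{k+1}$, and use

$$
I=\sum_{j<k}(I-T_{j+1})T_j\cdots T_0+T_k\cdots T_0.
$$

The sum in the lemma is at most $\|\nabla^2W\|_1\sum_{j<k}q_{j+1}^2/q_j+2\|W\|_1/q_k$. Now use $\sum_{j\le k}q_j\le4q_k$. ∎

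Lemmas 3 and 5 imply that, on every disc,

$$
|F|\le KA(\ell)\ell^{-2}. \tag{C.3}
$$

For the lower bound, define $\mathcal E(\ell)=\sup_{s\ge\ell}\min\{s^{-3},A(s)s^{-4}\}$.

**Lemma 6.** *Let $\lambda$ be real and large, and put $\ell=\sqrt{1+\lambda}$. Let $q,Q$ be continued-fraction denominators with $\ell\|qa\|\le1$ and $\lambda+Q\le\varepsilon_1n$. Whenever*

$$
\Omega:=c\,\frac{\|qa\|}q-\frac K{\ell Q}-KQ\,\mathcal E(\ell)
$$

*is positive, $F$ takes a value at least $\Omega$ and a value at most $-\Omega$ on $[\lambda,\lambda+Q)$.*

*Proof.* Introduce a phase by setting

$$
F(\lambda;t)=\sum_m\bigl(\{t+am\}-\tfrac12\bigr)\nabla b_\lambda(m),
$$

so that $F(\lambda)=F(\lambda;-M)$. As a function of $t$, it has mean zero and variation $O(1/\ell)$. With $Z=e^{2\pi iqa}$, its $q$-th Fourier coefficient has modulus

$$
\frac{|1-Z|}{2\pi q}\bigl(1-\varepsilon(1-\varepsilon)|1-Z|^2\bigr)^{n/2}\ge2c\,\frac{\|qa\|}q.
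$$

Its positive and negative parts therefore each have integral at least $c\|qa\|/q$.

Apply (C.2) with denominator $Q$ to each part. We obtain integers $0\le j_\pm<Q$ such that

$$
\pm F(\lambda;-M+j_\pm a)\ge c\,\frac{\|qa\|}q-\frac K{\ell Q}.
$$

It remains to convert the change of phase into a change of $\lambda$. The difference $F(\lambda+1;t)-F(\lambda;t+a)$ is a sawtooth sum with weight $\nabla(b_{\lambda+1}(\cdot+1)-b_\lambda)$. By Lemma 3 it is $O(\ell^{-3})$, and by Lemma 5 it is also $O(A(\ell)\ell^{-4})$. Iteration gives

$$
|F(\lambda+j)-F(\lambda;-M+ja)|\le KQ\,\mathcal E(\ell)\qquad(0\le j<Q).\qquad∎
$$

### C.3. Badly approximable ratios

In Lemma 6, take $q$ to be the first denominator at least $\ell$. Take $Q$ to be the first denominator exceeding a sufficiently large constant times $\ell$. Then $Q=O(\ell)$ and $\mathcal E(\ell)=O(\ell^{-4})$, so $\Omega\ge c\ell^{-2}$.

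There are therefore constants $R,\Lambda$ such that $F$ takes values above $c\ell^{-2}$ and below $-c\ell^{-2}$ on every window $[\lambda_0,\lambda_0+R\ell]$ in the chart with $\lambda_0\ge\Lambda$.

*Lower bound.* For a small constant $c_1$, these values dominate the last term of (B.3) throughout $[c_1\sqrt n,2c_1\sqrt n]$. This range contains order $n^{1/4}$ disjoint windows, and $f$ takes both signs in each. Every two consecutive windows give a downward crossing.

*Upper bound.* By (B.3) and (C.3), all zeros lie below $K\sqrt n$. Cover $[\Lambda,K\sqrt n]$ by $O(n^{1/4})$ windows. On the disc of radius $5R\ell$ about the left endpoint of each window, $\ell^2f$ is bounded.

The term $\Delta$ in (B.3) is the same throughout a window, whereas $\ell^2F$ varies by at least $2c$. After increasing $\Lambda$, it follows that $|\ell^2f|\ge c/2$ somewhere in the window. By (J), each window has $O(1)$ zeros. The interval $[0,\Lambda]$ has $O(1)$ zeros by (J) as well, since $|f|$ is bounded below at some point of the first window. This proves Theorem 2(2).

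### C.4. Unbounded partial quotients

Work in chart I, and take consecutive denominators $q<Q$ with $Q/q$ large. For $\lambda\in[Q^2/4,Q^2/2]$ we have $Q/2\le\ell\le Q$. Using $\mathcal E(\ell)\le\ell^{-3}$ gives

$$
\Omega\ge\frac c{qQ}-\frac K{Q^2}\ge\frac c{2qQ}.
$$

If $n\ge K_1q^2Q^2$ for a sufficiently large constant $K_1$, (B.3) shows that $f$ takes both signs in every window of length $Q$ in this range. Hence $\mathcal A_N\ge cQ$.

Since $Q$ can be arbitrarily large, $\mathcal A_N\to\infty$. Taking $n=\lceil K_1q^2Q^2\rceil$ gives $\mathcal A_N/N^{1/4}\ge c\sqrt{Q/q}$, which is unbounded. This proves Theorem 2(3).

### C.5. Almost every ratio

We may assume $A(\ell)=\ell^{o(1)}$ in both charts.

*Lower bound.* Fix a small $\delta>0$. Choose $q$ as in Section C.3, and let $Q$ be the first denominator at least $\ell^{1+\delta}$. For large $\ell$, we have $Q\le\ell^{1+2\delta}$ and $\Omega\ge\ell^{-2-\delta}$.

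On $[n^{1/2-\delta},2n^{1/2-\delta}]$, this amplitude is much larger than $n^{-1/2}$. Counting windows gives $\mathcal A_N\ge cN^{1/4-\delta}$.

*Upper bound.* By (B.3) and (C.3), all zeros lie below $n^{1/2+o(1)}$. We claim that, for almost every $\alpha$ and all large $N$,

$$
|f(\lambda)|\ge N^{-7}\quad\text{at every integer }\lambda\in[\Lambda,\varepsilon_1n], \tag{C.4}
$$

where $\Lambda$ depends on $\alpha$. Since $f$ is bounded on discs, (J) then gives $O(\ln N)$ zeros in $[0,\Lambda]$ and in each window of length $\ell$. There are $N^{1/4+o(1)}$ windows, so (C.4) implies the upper bound.

To prove (C.4), return to the original units and set

$$
U_C=P_C-P_D+\alpha,\qquad U_S=P_S-P_D+1.
$$

These polynomials in the frequencies depend on $\alpha$ only through the set of group compositions meeting the target. They are therefore independent of $\alpha$ on each of $O(N^2)$ intervals.

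Consider the $O(N)$ segments on which $nx$ or $nz$ is an integer, each parametrized by the share $\xi$ of its chart. Call $\alpha$ *exceptional for $N$* if some point of these segments satisfies

$$
|U_C-\alpha|\le N^{-7},\qquad |U_S-1|\le N^{-7},\qquad |\partial_\xi U_S|\ge1. \tag{C.5}
$$

Fix one interval of $\alpha$ and one segment. As $U_S$ has degree at most $n$, the last two conditions define $O(N)$ intervals of $\xi$, each of length at most $2N^{-7}$. Also $|\partial_\xi U_C|=O(nL)=O(N^{3/2})$. The corresponding values of $\alpha$ have measure $O(N^{5/2-7})$.

Summing over intervals and segments bounds the exceptional measure by $O(N^{-3/2})$. By the Borel–Cantelli lemma, almost every $\alpha$ is exceptional for only finitely many $N$.

Now suppose that (C.4) fails. At the corresponding point, $G=0$ and $|H|<N^{-7}$, which give the first two conditions of (C.5). In chart I, $U_S-1=G$; in chart II, $U_S-1=G+\alpha H$.

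By (B.2), (B.6) and (B.7), $H=O(1/\ell)$ for bounded complex $u$. Hence $\partial_uH=O(1/\ell)$ by Cauchy's estimate. Since $\partial_uG\le-c$, choosing $\Lambda$ large gives $|\partial_\xi U_S|\ge c'\sqrt n$. Thus $\alpha$ is exceptional for $N$. This proves (C.4) and completes Theorem 2. ∎

## Appendix D. Classification of menus

Shifting and rescaling the outlays only changes $M$, $B$ and the time scale.

### D.1. Two levels and three equally spaced levels

With two levels, the advantage of the higher one is a negative constant plus a nonnegative multiple of at most one Bernstein basis polynomial. It is monotone or unimodal. Apart from the lower vertex, there is therefore at most one attractor. There is none unless $M$ exceeds $N$ times the lower level and is at most $N$ times the higher level.

Now take outlays $0,1,2$. We may assume that $M$ is an integer. The edge $\{0,2\}$ contains at most one attractor other than the vertex $0$. The edges $\{0,1\}$ and $\{1,2\}$ together contain at most one other than that vertex: it lies on the first if $M\le N$, and on the second otherwise. It remains to exclude interior attractors.

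Let $r_j$ be the probability that $N-2$ players contribute $j$ in total, and set $d_j=r_{M-j-2}-r_{M-j-1}$. In the directions $0\to1$ and $1\to2$, the Hessian of $V$ is

$$
nB\begin{pmatrix}d_0&d_1\\d_1&d_2\end{pmatrix}.
$$

At an interior equilibrium,

$$
\sum_{j=0}^2X_jr_{M-1-j}=\frac1B,\qquad X_0d_0+X_1d_1+X_2d_2=0.
$$

At a local maximum, also $d_0,d_2\le0$ and $d_1^2\le d_0d_2$. In particular, $d_1\ge0$.

If $d_1=0$, then $r_{M-4},\dots,r_{M-1}$ are equal and positive. Differentiating the generating function $(X_0+X_1Z+X_2Z^2)^{N-2}$ gives

$$
(j+1)X_0r_{j+1}+jX_1r_j+(j-1)X_2r_{j-1}=(N-2)(X_1r_j+2X_2r_{j-1}).
$$

Subtracting the cases $j=M-3$ and $j=M-2$ yields $X_0+X_1+X_2=0$, a contradiction.

If $d_1>0$, then $d_0,d_2<0$, and

$$
X_1d_1=X_0|d_0|+X_2|d_2|\ge2\sqrt{X_0X_2}\,d_1.
$$

The generating function consequently has only real roots. By Newton's inequalities, $(r_j)$ is unimodal. But $d_0<0<d_1$ means $r_{M-3}>r_{M-2}<r_{M-1}$, again a contradiction. This proves Theorem 3(1).

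### D.2. All other menus

Normalize the extreme outlays to $0$ and $1$. The menu contains an intermediate rational level $a\ne1/2$, whose denominator is $g\ge3$. Choose $0<\theta<a$, $M=\lfloor\theta N\rfloor$ and $B=\beta\sqrt N$ with $\beta$ as in (3).

By Section C.1, the face $\{0,a,1\}$ has at least $c\ln N$ strict local maxima of $V$ with $\Lambda\le\lambda\le\lambda_*/2$. We show that no other outlay $w$ can invade them. By (B.5), at these points

$$
P_w-P_0=\sum_mb_\lambda(m)(\sigma_m-\sigma_m^w)+O(\ell/\sqrt n). \tag{D.1}
$$

Suppose first that $gw\notin\mathbb Z$. Since $M$ is an integer, the mean of $\sigma^w$ over a period exceeds that of $\sigma$ by $\{gw\}/g>0$. Thus (D.1) is negative for large $\Lambda$ and $N$.

Otherwise $w\equiv ja\pmod1$ for some $j\not\equiv0,1\pmod g$, and $\sigma_m^w=\sigma_{m+j}$. As in (C.1),

$$
\sum_mb_\lambda(m)\sigma_{m+j}=\hat\sigma_0+2|\hat\sigma_1|e^{-\chi\lambda}\bigl[\cos(\varphi+2\pi j/g)+o(1)\bigr].
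$$

At a downward crossing, $\varphi$ is arbitrarily close to $\pi-\pi/g$ modulo $2\pi$ when $\Lambda$ and $N$ are large. At that phase the cosine equals $-\cos((2j-1)\pi/g)$, which is minimized exactly at $j\equiv0,1$. The sum in (D.1) is therefore at most $-ce^{-\chi\lambda}\le-cn^{-1/4}$, and it dominates the error.

Every absent strategy thus has a strictly lower payoff. Each of these points is a strict local maximum of $V$ on the full simplex, and Lemma 1 proves Theorem 3(2). ∎
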